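# INCREMENTAL ALLOCATION WITHOUT SEPARABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single sequence of unit purchases is to serve every budget. The return is assumed nondecreasing and accountable, but not separable. With equal costs, the best known guarantee has been the factor (3+√5)/2 ≈ 2.618, and published evidence suggested that it is optimal. We show that it is not. A factor 1+√2 ≈ 2.414 is attainable at every budget, and 2.36+o(1) at large budgets. No factor below 9/4 can be guaranteed. The factor 1+√2 also holds for unequal costs if the last unit may overrun the budget.

## 1. Introduction

When returns are separable, concave and strictly increasing, marginal analysis gives one purchasing list whose every initial segment is undominated; see Fox [3]. Without separability, the optimal allocations for different budgets may have nothing in common. The question is then how good a single list can be.

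Bernstein, Disser, Groß and Himburg [1] isolated a weak condition, accountability, under which a list within the factor 2.618 exists when costs are equal. Disser, Klimm, Schewior and Weckbecker [2] proved a lower bound of 2.246 and gave evidence, from a continuous model, that 2.618 is the true constant. We show that neither number is the true constant. We do not determine it exactly. It lies between 2.25 and 1+√2, and its counterpart for large budgets lies between 2.25 and 2.36.

## 2. Problem

An allocation is an $n$-tuple $x$ of nonnegative integers. Its cost is $C(x)=\sum c_jx_j$, with all $c_j>0$. Its return $\phi(x)$ is nondecreasing, not identically zero, and satisfies $\phi(0)=0$. Put

$$\sigma(M)=\max\{\phi(x):C(x)\le M\}.$$

An *incremental sequence* is a sequence $x^0=0,x^1,x^2,\ldots$ in which each step adds one unit vector $e_j$. We seek one whose return stays within a constant factor of $\sigma$.

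Throughout, $\phi$ is assumed *accountable*: every $x\ne0$ has an index $j$ with $x_j>0$ and

$$\phi(x)-\phi(x-e_j)\le c_j\,\phi(x)/C(x).$$

In words, some unit can be given up at no more than the average loss per dollar. For set functions with equal costs this is the definition in [1]. A set function is included here by evaluating it on the support of $x$. Examples are given in Section 8.

If $\phi(x)>0$, call $f=C(x)/\phi(x)$ the *ratio* of $x$. Delete units from $x$ one at a time as the definition allows, and then reverse the order. This gives a *good order* for buying $x$: every initial segment $y$ satisfies

$$\phi(y)\ge C(y)/f. \tag{1}$$

Among the allocations whose return exceeds a given $w\ge0$, if there are any, the least ratio is attained. Indeed, let $x$ be one of them, with ratio $f$. By (1), the first initial segment of $x$ with return above $w$ has ratio at most $f$ and cost at most $wf+\max c_j$. Hence only finitely many allocations need be compared. The same holds for returns of at least $w$, when $w>0$.

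## 3. Procedure

Let $\rho=1+\sqrt2$.

1. Put $v_0=0$. For $i=1,2,\ldots$, let $z_i$ have least ratio among the allocations with return above $\rho v_{i-1}$, stopping if there are none. Let $v_i$ be its return and $f_i$ its ratio.

2. Put $s_0=0$, and call $r_i=\rho f_{i+1}-s_i$ the *reach* of $i$. For $j=1,2,\ldots$, let the *parent* $p(j)$ be the least $i<j$ with $r_i\ge f_j$, and put
$$s_j=f_j+s_{p(j)}\,v_{p(j)}/v_j .$$

3. Choose a last index $N$. Trace the parents from $N$ back to $0$.

4. Buy the allocations $z_j$ on this path in increasing order of $j$, each in full and in a good order.

The total spent when $z_j$ is completed is $T_j=s_jv_j$. The reach of $i$ is the largest ratio that our estimate allows for the purchase following $z_i$.

Buying optimal allocations of geometrically growing size or value one after another is a standard device; see [1] and Lin et al. [4]. The gain here comes from steps 2 and 3, which decide which allocations to skip.

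## 4. Variant

Let all $c_j=1$, and scale $\phi$ so that $\sigma(1)=1$. By (1), every ratio is then at least 1. Put $\rho=2.36$ and $\theta=\sqrt\rho$.

In step 1, put $v_j=\theta^{\,j-2}$ for $j=0,1,\ldots$. Let $z_j$ have least ratio $f_j$ among the allocations with return at least $v_j$, stopping if there are none. Thus $f_0=f_1=f_2=1$, and the $f_j$ are nondecreasing.

In step 2, place a starting index $*$ before $0$, with $v_*=s_*=0$ and $r_*=\rho$. For the other indices put $r_i=\rho f_{i+2}-s_i$. Define $p(j)$ and $s_j$ as before. In step 3, trace back to $*$.

In step 4, buy only the first $\lceil v_jf_j\rceil$ units of $z_j$. By (1), they return at least $v_j$. We call $v_jf_j$ the *nominal cost* of this stage, so that $T_j=s_jv_j$ is now the nominal total.

## 5. Analysis of the Procedure

The first lemma is a discrete form of a condition in [2].

**Lemma 1.** Let $f,g>0$, and let either $v,T>0$ or $v=T=0$; in the latter case read $T/v$ as $0$. Suppose that $\sigma(M)\le\max\{\rho v,\,M/g\}$ and $f+T/v\le\rho g$. Then

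$$\max\{v,\ (M-T)/f\}\ge\sigma(M)/\rho .$$

**Proof.** We may assume $\sigma(M)>\rho v$. Then

$$M\ge g\,\sigma(M)\ge\frac{\sigma(M)}{\rho}\Big(f+\frac Tv\Big)\ge\frac{\sigma(M)}{\rho}f+T.\quad\|$$

It remains to show that a parent can always be found. Let $R_j$ be the largest reach of an index preceding $j$. Since a parent is chosen as early as possible,

$$R_{p(j)}<f_j \tag{2}$$

whenever $p(j)$ is not the starting index.

**Lemma 2.** In the procedure of Section 3, $p(j)$ exists and $s_j\le R_j$ for every $j\ge1$.

**Proof.** We have $r_0=\rho f_1$, so $p(1)=0$ and $s_1=f_1\le R_1$. Let $j\ge2$, and assume the assertion for smaller indices.

Suppose first that $R_{j-1}<f_j$. Then $s_{j-1}<f_j$, so $r_{j-1}>(\rho-1)f_j>f_j$. Thus $p(j)=j-1$. Since $v_j>\rho v_{j-1}$ and $1+1/\rho=\rho-1$,

$$s_j\le(1+1/\rho)f_j<r_{j-1}\le R_j .$$

Suppose instead that $R_{j-1}\ge f_j$. Then $i=p(j)$ exists and $i\le j-2$. Either $s_i=0$, or $s_i\le R_i<f_j$ by (2). Hence $s_j\le(1+\rho^{-2})f_j$. Also

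$$\rho f_j=r_{j-1}+s_{j-1}\le 2R_j .$$

Therefore

$$s_j\le\frac{2(1+\rho^{-2})}{\rho}R_j=(12\sqrt2-16)R_j<R_j.\quad\|$$

**Theorem 1.** If $\phi$ is nondecreasing and accountable, there is an incremental sequence such that, for every $M>0$, the first $x^m$ with $C(x^m)\ge M$ satisfies

$$\phi(x^m)\ge\sigma(M)/(1+\sqrt2).$$

**Proof.** Run the procedure with last index $N$. Let $i=p(j)$ and $j$ be consecutive on the path, and let $T_i<M\le T_j$. The first $x^m$ of cost at least $M$ contains $z_i$, if $i>0$. It also contains an initial segment of $z_j$ costing at least $M-T_i$. By monotonicity and (1),

$$\phi(x^m)\ge\max\{v_i,\ (M-T_i)/f_j\}.$$

The choice of $z_{i+1}$ gives $\sigma(M)\le\max\{\rho v_i,\,M/f_{i+1}\}$. The inequality $r_i\ge f_j$ is the other hypothesis of Lemma 1. So the assertion holds for $M\le T_N$.

If step 1 stops, take $N$ to be its last index. Then $\sigma(M)\le\rho v_N$ for all $M$, and the sequence may be continued arbitrarily.

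Otherwise $T_N\ge v_Nf_1\to\infty$. There are only $n$ choices at each step, so a diagonal argument gives a sequence each of whose initial segments occurs for infinitely many $N$. The assertion for a given $M$ involves only a bounded number of steps, so it holds for this sequence. ||

**Corollary 1.** If, in addition, all $c_j=1$, then $\phi(x^m)\ge\sigma(m)/(1+\sqrt2)$ for every $m$.

**Proof.** Take $M=m$. ||

The overrun of one unit in Theorem 1 is the same as in Theorem 3 of [3]. It cannot be dropped when costs differ. For example, let $c=(1,2)$ and $\phi(x)=x_1+Hx_2$ with $H$ large. A constant guarantee within budget 1 requires buying the first item first, while one within budget 2 requires buying the second item first.

## 6. Analysis of the Variant

We now control two consecutive values of $s$ together. Consider the three pairs

$$(\alpha,\beta)=(1.09,\,0.98),\qquad(1.03,\,1.06),\qquad(0.80,\,1.16),$$

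and put $h=1/(\rho-\min\{\alpha,\beta\})$. With $\rho=2.36$, the following quantities are at most the tabulated values.

| | Quantity | First pair | Second pair | Third pair |
|---|---|---|---|---|
| (a) | $\beta/(\rho-\alpha)$ | 0.78 | 0.80 | 0.75 |
| (b) | $(1+\alpha/\rho)/(\rho-\alpha)$ | 1.16 | 1.09 | 0.86 |
| (c) | $(1+\alpha/\rho)h$ | 1.06 | 1.09 | 0.86 |
| (d) | $(1+\beta h)/\rho+\alpha h/\theta^3$ | 0.95 | 0.98 | 0.89 |
| (e) | $(1+\alpha/\theta^3)/(\rho-\beta)$ | 0.95 | 0.99 | 1.02 |

**Lemma 3.** In the variant, every $p(j)$ exists and is either $*$ or at most $j-2$. Whenever $z_{j+1}$ is defined, one of the three pairs satisfies

$$s_j\le\alpha R_j,\qquad s_{j+1}\le\beta R_j . \tag{3}$$

**Proof.** The indices $0,1,2$ have parent $*$, and $s_0=s_1=s_2=1$. Since $R_j\ge\rho$, (3) holds for $j=0,1$. Let $j\ge2$. Assume the assertion about parents up to $j$, and (3) below $j$.

If $R_{j-1}\ge f_{j+1}$, then $j+1$ has a parent preceding $j-1$. Otherwise $s_{j-1}<1.09f_{j+1}$, so $r_{j-1}>f_{j+1}$ and the parent is $j-1$. In either case $p(j)$ does not come after $p(j+1)$, because $f_j\le f_{j+1}$.

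The remaining inequalities are homogeneous, so we divide through by $R_j$ and take $R_j=1$. By the definition of reach,

$$\rho f_{i+2}\le1+s_i\qquad(0\le i<j). \tag{4}$$

Applying this with $i=j-2$ and $i=j-1$, and using $f_j\le f_{j+1}$, gives

$$\rho f_j\le1+\min\{s_{j-2},\,s_{j-1}\}. \tag{5}$$

*Case 1: $p(j+1)=j-1$.* Take the pair for $j-1$. By (2) and (3), $s_{j-1}\le\alpha f_{j+1}$ and $s_j\le\beta f_{j+1}$. By (4), $f_{j+1}\le1/(\rho-\alpha)$. Also $s_{j+1}=f_{j+1}+s_{j-1}/\rho$. Thus $s_j$ and $s_{j+1}$ are bounded by (a) and (b), and the third pair serves for $j$.

*Case 2: $p(j)=p(j+1)=j-2$.* Take the pair for $j-2$. By (2) and (3), $s_{j-2}\le\alpha f_j$ and $s_{j-1}\le\beta f_j$. Hence (5) gives $f_j\le h$, and (4) gives $f_{j+1}\le(1+\beta h)/\rho$. Now

$$s_j=f_j+s_{j-2}/\rho,\qquad s_{j+1}=f_{j+1}+s_{j-2}/\theta^3 .$$

These are bounded by (c) and (d), and the first pair serves.

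*Case 3: neither of the above.* For $k=j$ and $k=j+1$, the parent $p(k)$ is now $*$ or at most $k-3$.

If $p(k)=k-3\ge0$, take the pair for $k-3$. Then $s_{k-3}\le\alpha f_k$ and $s_{k-2}\le\beta f_k$. By (4), $f_k\le1/(\rho-\beta)$. So $s_k$ is bounded by (e), and hence by $1.02$.

For any earlier parent, (2) and (3) give

$$s_k\le(1+1.09/\rho^2)f_k\le1.196f_k .$$

Each pair has $\min\{\alpha,\beta\}\le1.03$, so (5) gives $f_j\le2.03/\rho$. Also (4) gives $f_{j+1}\le2.09/\rho$. The resulting bound is below $1.03$ for $k=j$ and below $1.06$ for $k=j+1$. Thus the second pair serves throughout Case 3. ||

**Theorem 2.** If $\phi$ is nondecreasing and accountable and all $c_j=1$, there is an incremental sequence such that, for every $m\ge1$,

$$\phi(x^m)\ge\Big(1-\frac{3+\log_2m}{m}\Big)\frac{\sigma(m)}{2.36}.$$

**Proof.** We have $\sigma(M)\le M$, and $\sigma(M)\le\max\{\rho v_i,\,M/f_{i+2}\}$ because $\rho v_i=v_{i+2}$. As in Theorem 1, Lemma 1 shows that the return is at least $\sigma(M)/\rho$ once the nominal outlay reaches $M$, a fraction of a unit being bought whole.

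By Lemma 3, the $k$th stage on the path has index at least $2(k-1)$, and so nominal cost at least $\rho^{k-2}$. For an integer $M\ge1$, at most $2+\lfloor\log_2M\rfloor$ stages are therefore completed within nominal outlay $M$. Rounding adds less than one unit to each of these and to the current stage. With $d(M)=3+\lfloor\log_2M\rfloor$, we obtain

$$\phi(x^{M+d(M)})\ge\sigma(M)/\rho .$$

The last index $N$ is removed as in Theorem 1.

Given $m$, take $M=m-d(m)$. If $M\le0$, there is nothing to prove. Otherwise $M+d(M)\le m$, and (1) gives $\sigma(M)\ge(M/m)\,\sigma(m)$. ||

## 7. A Lower Bound

**Theorem 3.** Let $1\le\rho'<9/4$ and let $L_0$ be given. There is a nondecreasing accountable $\phi$, with all $c_j=1$, for which every incremental sequence has $\sigma(m)>\rho'\phi(x^m)$ at some $m\ge L_0$.

The use of competing activities whose ratios follow a recurrence comes from [2]. Their staircase corresponds to $\eta_k=1$ below. We lengthen each stair and raise its right end in two small steps.

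Put $\rho=9/4$ and $\eta=10/9$. We first choose numbers $\eta_k\in\{\eta,1\}$, $a_k$ and $b_k$, with $\eta_{-1}=\eta$, $a_0=3$, $b_0=0$, and

$$b_{k+1}=\frac{\eta_k+b_k}{\rho\,\eta_k\,a_k}.$$

Write

$$h_k=\rho-\frac{1+\eta_{k-1}b_k/\rho}{a_k}.$$

**Lemma 4.** There are $0<J<K$ and a choice of these numbers, with $\eta_k=\eta$ for $k<J$ and $\eta_k=1$ for $k\ge J$, such that:

(i) $a_{k+1}\ge h_k$ for $k<K$, $h_K\le1$, and $a_k>1$ for $k\le K$;

(ii) $a_k\ge1.15$ and $b_k\le16/27$ for $k\le J$;

(iii) $a_k\ge\frac{49}{36}-\frac{53}{90}b_k$ for $k<J$.

**Proof.** Start with $\eta_k=\eta$ and $a_{k+1}=\max\{1.15,h_k\}$. Lowering $a_k$ or raising $b_k$ can only lower $a_{k+1}$ and raise $b_{k+1}$. Since $a_1\le a_0$ and $b_1\ge b_0$, the $a_k$ are nonincreasing and the $b_k$ nondecreasing. Induction gives $b_k\le16/27$.

Let $a$ be the limit of the $a_k$. Then $b_k\to\eta/(\frac52a-1)$, and the limit of $a_k-h_k$ has the sign of

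$$Q(a)=\Big(a^2-\tfrac94a+1\Big)\Big(\tfrac52a-1\Big)+\tfrac{400}{729}.$$

On $a\ge1$, this cubic is least at $a=19/15$, where it exceeds $0.016$. Hence $a_k=1.15$ for all large $k$, and $b_k\to16/27$. Choose $J$ with $a_J=1.15$ and $b_J\ge0.59$. This gives (ii).

Direct calculation gives $a_3>1.58$ and $b_4>0.36$. The first inequality yields (iii) for $k\le3$. The second, with $a_k\ge1.15$, yields it for $k\ge4$.

From $J$ on, put $\eta_k=1$. Since $h_J<1.13$, we may take $a_{J+1}=1.13$. Then $0.61\le b_{J+1}\le0.62$, which gives $h_{J+1}\le a_{J+1}$ and $b_{J+2}\ge b_{J+1}$.

For $k>J$, put $a_{k+1}=h_k$ as long as $h_k>1$. The sequences are again monotone. If this continued forever, the $a_k$ would have a limit $a\in[1,1.13]$ satisfying

$$\Big(a^2-\tfrac94a+1\Big)\Big(\tfrac94a-1\Big)+\tfrac49=0 .$$

But the first factor is at least $-17/64$ and the second lies in $[0,1.55]$, so the left side is positive. Let $K$ be the first $k>J$ with $h_k\le1$. ||

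**Proof of Theorem 3.** *The instance.* Take an integer $L\ge L_0$ with $(\rho-\rho')L>\rho'$. Put

$$V_0=L,\qquad V_{k+1}=\rho\eta_kV_k,\qquad A_0=1,\qquad A_{k+1}=a_kA_k,\qquad U_k=b_kA_kV_k .$$

Then $U_0=0$ and $U_{k+1}=U_k+\eta_kV_kA_k$.

Let block $0$ be the interval $(0,V_1]$, and let block $k$ be $(V_k,V_{k+1}]$ for $1\le k\le K+1$. On block $k$, with $u=v/V_k$, define

$$g(v)=\begin{cases}A_k,&u\le\rho/\eta_{k-1},\\ A_k',&\rho/\eta_{k-1}<u\le\rho,\\ A_k'',&\rho<u\le\rho\eta_k,\end{cases}$$

where

$$A_k'=A_k\big[1+(\eta_{k-1}-1)b_k/\rho\big],$$

$$A_k''=A_k\big[1+(\eta_{k-1}-1/\eta_k)b_k/\rho\big]+\rho(A_{k+1}'-A_{k+1}).$$

The second step is present only for $k\le J$, and the third only for $k<J$. For $k<J$,

$$A_k\le A_k'\le A_k''=A_k\Big(\tfrac{85}{81}+\tfrac{56}{405}b_k\Big)\le1.14A_k .$$

Also $A_J'\le1.03A_J$. By Lemma 4, $g$ is therefore nondecreasing.

Create one activity $j$ for each step of $g$. If that step has height $g_j$ and right endpoint $w_j$, the activity returns $\min\{x_j/g_j,\,w_j\}$. Let $\phi$ be the largest of these returns. It is accountable by Lemma 5 below. For $w$ in the domain of $g$ and integer $m$,

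$$m\ge w\,g(w)\ \Longrightarrow\ \sigma(m)\ge w. \tag{6}$$

*A bound on the reach.* For $v$ in block $i\le K$, put

$$r(v)=\rho\,g(\rho v)-g(v)-U_i/v .$$

If $v\le\eta_iV_i$, then $i<J$ and $g(\rho v)\le A_i''$. By (iii),

$$r(v)\le\rho A_i''-A_i(1+b_i/\eta)=A_i\Big(\tfrac{49}{36}-\tfrac{53}{90}b_i\Big)\le A_{i+1}.$$

If $\eta_iV_i<v\le\rho V_i$, then $g(\rho v)=A_{i+1}$, and on both of the first two steps

$$g(v)+U_i/v\ge A_i(1+\eta_{i-1}b_i/\rho).$$

On the third step, $g(\rho v)\le A_{i+1}'$, and the last lower bound increases by $\rho(A'_{i+1}-A_{i+1})$. In both situations,

$$r(v)\le\rho A_{i+1}-A_i(1+\eta_{i-1}b_i/\rho)=h_iA_{i+1}.$$

Together with (i), these estimates give

$$r(v)\le A_{k+1}\quad\text{if } k\le K\text{ and }v\le\eta_kV_k,\ \text{ or if } k=K \text{ and } v\le V_{K+1}. \tag{7}$$

*The contradiction.* Suppose that $\sigma(m)\le\rho'\phi(x^m)$ for all $m\ge L$. For $k\le K$, let $m_k$ be the last step at which an activity from blocks $0,\ldots,k$ attains the maximum defining $\phi$.

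This step is finite, since the return is eventually at least $V_{K+2}/\rho'>V_{K+1}$. At step $L$ the return is at least $L/\rho'$, while the activities outside block $0$ return at most $L/3$. Hence $L\le m_0\le m_1\le\cdots\le m_K$.

We show by induction that, for $k<K$, blocks $0,\ldots,k$ hold at least $U_{k+1}$ units at step $m_k$. Fix $k\le K$, and assume this for smaller indices. Let $v=\phi(x^{m_k})$. It lies in some block $i\le k$. At step $m_k+1$ there are three disjoint groups of units:

- The blocks before $i$ hold at least $U_i$ units, by the induction hypothesis.
- An activity from one of the blocks $i,\ldots,k$ attained $v$ at step $m_k$, so it holds at least $v\,g(v)$ units.
- An activity from a block after $k$ now attains the maximum, so it holds at least $vA_{k+1}$ units.

On the other hand, $\sigma(m_k)\le\rho'v$. Applying (6) with $w$ decreasing to $\rho'v$ gives $m_k\le\rho'v\,g(\rho v)$. Since $v\ge L/\rho'$ and $g\ge1$,

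$$U_i+v\,g(v)+vA_{k+1}\le m_k+1<\rho v\,g(\rho v).$$

Thus $r(v)>A_{k+1}$.

For $k<K$, (7) forces $v>\eta_kV_k$. Then $i=k$, and the first two groups contain at least $U_k+\eta_kV_kA_k=U_{k+1}$ units, which completes the induction. For $k=K$, we have contradicted (7). ||

## 8. Applications

Say that $\phi$ has *diminishing returns* if each increment $\phi(x+e_j)-\phi(x)$ is nonincreasing in every coordinate of $x$. Separable concave functions have this property. The next observation is standard for set functions; see [1].

**Lemma 5.** A nondecreasing function with diminishing returns and $\phi(0)=0$ is accountable for all positive costs. A maximum of finitely many accountable functions is accountable.

**Proof.** Build $x$ one unit at a time. Each unit of activity $j$ adds at least $\phi(x)-\phi(x-e_j)$, so

$$\sum_{j:\,x_j>0}x_j\,[\phi(x)-\phi(x-e_j)]\le\phi(x)=\sum_jx_jc_j\,\frac{\phi(x)}{C(x)}.$$

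Some $j$ therefore has the required property. For a maximum, delete the unit prescribed by a function that attains it at $x$. ||

For diminishing returns with equal costs, marginal analysis already achieves the factor $e/(e-1)$; see Nemhauser, Wolsey and Fisher [5]. For a maximum of such functions it has no constant guarantee. With equal costs and

$$\phi(x)=\max\{\min(x_1,1)+\varepsilon x_1,\ x_2\},\qquad 0<\varepsilon<1,$$

it buys only the first item. After $m$ steps it has earned $1+\varepsilon m$, against an optimum of at least $m$.

Maxima of this kind arise whenever the use of the purchased units is decided afterward. One example is a flyaway kit that will be assigned to whichever of several missions gains the largest reduction in expected stockout cost. For each mission this reduction is separable and concave [3], so the best reduction is accountable.

Another example is a weighted packing problem, such as set packing, in which the return is the weight of the best feasible selection from the items bought. This is a maximum of functions $\sum_{j\in F}w_j\min(x_j,1)$ with $w_j\ge0$. Theorem 1 applies to both examples, and Corollary 1 and Theorem 2 apply when the costs are equal.
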